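# Constrained deconvolution and the zeros of Dirichlet series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z=\sum a_jX_j$ be a finite or infinite linear form in i.i.d. random variables, with known positive coefficients. We estimate the law of $X_1$ from $n$ copies of $Z$, assuming a finite moment of order $r$ and a characteristic function without real zeros. Let $\Theta$ be the supremum of the real parts of the zeros of $\sum a_j^z$. The law is identifiable if and only if $\Theta\le r$. The minimax integrated square error for the characteristic function on an interval is then $n^{-\min(1,\,2-2\Theta/r)+o(1)}$. Minimax exponents for the density are also found. For the coefficients $|j|^{-m}$, under only the moment needed to define $Z$, the parametric exponent is attainable if and only if the Riemann hypothesis holds.

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent copies of
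$$Z=\sum_{j=1}^N a_jX_j,\qquad 1=a_1\ge a_2\ge\dots>0,\qquad N\le\infty. \tag{1}$$
The $a_j$ are known, and the $X_j$ are independent copies of a random variable $X$. *Constrained deconvolution* asks for the law of $X$.

For two unequal coefficients, Belomestny (2003a) showed that any positive moment allows root-$n$ estimation of a zero-free characteristic function. He also obtained polynomial upper bounds for stable densities. Equal coefficients were studied by Prokhorov and Ushakov (2002), Meister (2007), and Duval and Kappus (2017).

Our aim is to find the optimal rates for the general form (1). They are governed by the zeros of
$$\tau(z)=\sum_j a_j^z$$
in the right half-plane. In the two cases just mentioned there are no such zeros. For almost every choice of $3\le N<\infty$ coefficients there are, and then identifiability and root-$n$ estimation each require a definite number of moments.

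Zeros of such sums, and characteristic functions built from the corresponding powers $t^z$, entered the theory of linear forms with Linnik (1953). For finite $N$, Belomestny (2003b) gave sufficient conditions for uniqueness and showed that in general they cannot be weakened. The finite case of our Theorem 1 belongs to this line of work. For infinitely divisible moving averages, Belomestny, Panov and Woerner (2019) and Glück, Roth and Spodarev (2018) obtain upper bounds for the Lévy density by dividing by a Mellin multiplier on one vertical line. The main contribution here is matching upper and lower bounds, without infinite divisibility. They include infinite forms for which the decisive zeros lie where the series $\tau$ diverges.

**Example.** The motivation in Belomestny (2003a) is a receiver that hears $N$ terminals at distances $r_j$, so that $a_j$ is proportional to $r_j^{-m}$. Only $N=2$ is treated there. If the terminals occupy a lattice, then $\tau$ is an Epstein zeta function. We shall see that for the square and hexagonal lattices the interference always determines a zero-free characteristic function of the signal. For the rectangular lattice with sides $1$ and $\sqrt5$ it does not.

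## 2. Main results

Let $f$ and $g$ be the characteristic functions of $X$ and $Z$, and let $g_n(t)=n^{-1}\sum_k e^{itZ_k}$. Their logarithms are always the continuous branches vanishing at $0$. With $(AF)(t)=\sum_jF(a_jt)$, the equation to be solved is
$$\log g=A\log f .$$

Fix $r>0$. We assume throughout the following.

**(A1)** For some $0<\kappa\le\min(1,r)$ we have $\sum_j\min(1,a_jx)\le Cx^\kappa$ for all $x>0$.

This gives $\sum a_j<\infty$ and $a_j\le Cj^{-1/\kappa}$, so $\tau$ converges for $\Re z>\kappa$.

**(A2)** For some $\sigma_0\in[0,r/2)$ and some polynomial $Q\ne0$, the function $Q\tau$ extends holomorphically to $\Re z>\sigma_0$. It grows at most polynomially in each half-plane $\Re z\ge\sigma>\sigma_0$.

We take $Q$ of least degree, so that its roots are the poles of $\tau$. For finite $N$ both conditions always hold, with $\sigma_0=0$ and $\kappa$ arbitrarily small. If $\kappa<r/2$, then (A1) implies (A2). Put
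$$\Theta=\sup\big(\{\sigma_0\}\cup\{\Re\rho:\ \tau(\rho)=0,\ \Re\rho>\sigma_0\}\big),\qquad \nu=\min\{1,\,2(1-\Theta/r)\}.$$

**Theorem 1.** *Among laws with $\mathbf E|X|^r<\infty$ whose characteristic function has no real zeros, the law of $Z$ determines the law of $X$ if and only if $\Theta\le r$.*

We now construct the estimator. Let $N_1=\#\{j:a_j=1\}$. Fix integers $q$ and $K$ with
$$q\ge r+2,\qquad \sum_{a_j<1}a_j^q\le N_1/2,\qquad K\ge 2q/\kappa .$$
For $\Re z\ge q$ we have $|\tau(z)-N_1|\le N_1/2$, and a geometric series gives
$$\frac1{\tau(z)}=\sum_\lambda c_\lambda\lambda^z,\qquad \sum_\lambda|c_\lambda|\lambda^q\le2. \tag{2}$$
Here $\lambda\in(0,1]$ runs over finite products of the coefficients.

Formally, $\log f(t)=\sum c_\lambda\log g(\lambda t)$. For two unequal coefficients this is the product formula of Belomestny (2003a), but in general the series may diverge. We therefore apply it only to
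$$\ell_g=\log g+\sum_{k=1}^K\frac{(1-g)^k}{k}=\log g-\sum_{k=1}^KB_k(g^k-1),\qquad B_k=\frac{(-1)^{k-1}}k\binom Kk .$$
The terms $g^k-1$ are inverted by means of the entire function
$$R(x)=\sum_{k\ge1}\frac{(ix)^k}{k!\,\tau(k)},\qquad (AR)(x)=e^{ix}-1 .$$
This is an analogue of the series of Riesz (1916) and Hardy and Littlewood (1916).

Let $U_k(t)$ be the average of $R(ts)\mathbf 1\{|s|\le n^{1/r}\}$ over the $\binom nk$ sums $s$ of $k$ observations with distinct indices. For a cut-off $T\ge1$ and $|t|\le T$, put
$$\hat\psi(t)=\sum_{k=1}^KB_kU_k(t)+\sum_{\lambda\ge1/n}c_\lambda\,\ell_{g_n}(\lambda t). \tag{3}$$
If $g_n$ has a zero in $[-T,T]$, put $\hat\psi=0$. Given a known bound $|f|\le f^*$, define
$$\hat f=\min\{e^{\Re\hat\psi},f^*\}\,e^{i\Im\hat\psi},\qquad \hat p(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\hat f(t)\,dt. \tag{4}$$

For fixed $T\ge1$, let $\mathcal C$ be the class of laws with $\mathbf E|X|^r\le L$ and $|f|\ge1/L$ on $[-T,T]$. Taking the infimum over all estimators, put
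$$\mathcal R_n=\inf_{\tilde f}\sup_{\mathcal C}\mathbf E\int_{-T}^T|\tilde f-f|^2dt .$$

**Theorem 2.** *Let $L\ge L_0(r,T)$.*

1. *If $r>2\Theta$, then $\mathcal R_n\asymp n^{-1}$.*
2. *If $\Theta\le r\le2\Theta$, then $\mathcal R_n=n^{-2(1-\Theta/r)+o(1)}$.*
3. *If $r<\Theta$, then $\mathcal R_n$ is bounded away from zero.*

For the density $p$ of $X$ we use the two customary kinds of decay.

* **(S)** $\varphi(t)=\exp\{-b[(1+t^2)^{\alpha/2}-1]\}\asymp e^{-b|t|^\alpha}$, with $b>0$ and $\kappa<\alpha\le2$.
* **(O)** $\varphi(t)=(1+t^2)^{-\beta/2}$, with $N<\infty$ and $\beta\ge q^2+2$.

Let $\mathcal P$ be the class of densities with $\mathbf E|X|^r\le L$ and $\varphi/L\le|f|\le L\varphi$.

**Theorem 3.** *Let $\Theta\le r$ and $L\ge L_0(r,\varphi)$. Then*
$$\inf_{\tilde p}\sup_{\mathcal P}\mathbf E\int(\tilde p-p)^2dx=
\begin{cases}n^{-\min\{\nu,\ 1/\tau(\alpha)\}+o(1)}&\text{in case (S)},\\[2pt]
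n^{-\min\{\nu,\ (2\beta-1)/(2N\beta)\}+o(1)}&\text{in case (O)}.\end{cases}$$

The upper bounds in both theorems come from the estimators (4).

**Corollary 1.**

1. *If $3\le N<\infty$ and $\log a_2,\dots,\log a_N$ are linearly independent over $\mathbb Q$, then $\Theta$ is the positive root of $\sum_{j\ge2}a_j^\Theta=1$. The same holds if $a_2=\dots=a_N<1$.*
2. *Let $a_j=j^{-m}$ with $m>1$, and let $r=1/m$. The uniqueness in Theorem 1 holds exactly for $N\in\{1,\dots,18,20,21,28,\infty\}$.*

For example, $Z=X_1+0.9(X_2+X_3)$ has $\Theta\approx6.58$. Six moments do not identify the law, and thirteen do not give the parametric rate.

Next let $\Lambda$ be $\mathbb Z$, the square lattice or the hexagonal lattice, with minimal distance $1$ and dimension $d$. Let $\zeta_\Lambda(s)$ be, respectively, $\zeta(s)$, $\zeta(s)L(s,\chi_{-4})$ or $\zeta(s)L(s,\chi_{-3})$. Let $\vartheta\in[1/2,1]$ be the supremum of the real parts of its zeros.

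**Corollary 2.** *Let $Z=\sum_{x\in\Lambda\setminus\{0\}}|x|^{-m}X_x$ with $m>d$. The series converges almost surely if and only if $\mathbf E|X|^{d/m}<\infty$. For $r=d/m$ the uniqueness in Theorem 1 holds, and*
$$\mathcal R_n=n^{-2(1-\vartheta)+o(1)} .$$
*The following are equivalent:*

1. *the Riemann hypothesis for $\zeta_\Lambda$;*
2. *$\mathcal R_n=n^{-1+o(1)}$ for $r=d/m$;*
3. *$\mathcal R_n=O(1/n)$ for every $r>d/m$.*

*For the lattice $\mathbb Z\times\sqrt5\,\mathbb Z$ and $r=2/m$, uniqueness fails.*

**Remark 1.** For $Z=X_1+\gamma X_2$ we have $\Theta=0$, and the exponent in case (S) is $1/(1+\gamma^\alpha)$. The exponent obtained for stable laws in Belomestny (2003a) is below $1/2$. The exponent $(2\beta-1)/(2N\beta)$ is the one known for equal coefficients (Meister (2007), Duval and Kappus (2017)).

**Remark 2.** The preprint OpenAI (2026) states that Dirichlet $L$-functions have no zeros in $\Re s>7/8$. With this result, Corollary 2 gives $\mathcal R_n\le n^{-1/4+o(1)}$ at $r=d/m$. Nothing else here depends on it.

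**Remark 3.** The factors $n^{o(1)}$ are not determined, and small $\beta$ in case (O) is not covered. The estimators use the parameters of the class.

## 3. Auxiliary results

Constants $c,C$ may depend on the coefficients, the class and auxiliary exponents, but not on $n$. Write
$$D=t\frac{d}{dt},\qquad \widetilde F(z)=\int_0^\infty F(t)t^{-z-1}dt,\qquad S_k=Z_1+\dots+Z_k .$$

**Lemma 1.** *Let $S=\sum a_j|X_j|$. Uniformly over laws with $\mathbf E|X|^r\le L$:*

*(a) $\sum_j\sup_{|u|\le t}|1-f(a_ju)|\le Ct^\kappa$, and hence $|1-g(t)|\le C|t|^\kappa$;*

*(b) $\mathbf ES^s\le C_s$ for $0<s<r$;*

*(c) $\mathbf E|g_n(t)-g(t)|^s\le C_sn^{-s/2}$ for $s>0$, and the event*
$$\Omega=\Big\{\sup_{|t|\le n}|g_n(t)-g(t)|\le\tfrac12n^{-1/2}\log n\Big\}$$
*has probability at least $1-C/n$.*

**Proof.** Part (a) follows from $|1-e^{ix}|\le2\min(1,|x|)$ and (A1).

For $r\ge1$, part (b) is Minkowski's inequality. For $r<1$, (A1) also holds with exponent $r$, because $\kappa\le r$ and $\sum a_j<\infty$. Hence
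$$\Pr(S>x)\le\sum_j\mathbf E\min(1,a_j|X|/x)\le Cx^{-r}.$$

The moment bound in (c) follows from Hoeffding's inequality. Let $\delta=n^{-2/\kappa}$ and $Y=2n^{-1}\sum_k\min(1,\delta|Z_k|)$. Over a distance $\delta$, the function $g_n$ changes by at most $Y$, and $g$ by at most $\mathbf EY\le Cn^{-2}$. Also $\Pr(Y>1/n)\le C/n$. It remains to apply Hoeffding's inequality at the $O(n^{1+2/\kappa})$ points of a grid of mesh $\delta$. Each point contributes a probability of at most $Ce^{-c\log^2n}$. $\square$

**Lemma 2.** *If $\Theta<\sigma<q$, then for all $u\ge1$ and real $x$,*
$$\int_{-u}^u|R(tx)|^2dt\le Cu^{1+2\sigma}(1+|x|)^{2\sigma}.$$

**Proof.** Decreasing $\sigma$, we may assume that it is not an integer. We first show that
$$|1/\tau(z)|\le C_\varepsilon(1+|\Im z|)^\varepsilon\qquad(\Re z\ge\sigma,\ \varepsilon>0). \tag{5}$$
The argument is Littlewood's (Titchmarsh (1986), §14.2). Take $\Theta<\sigma_1<\sigma_2<\sigma$, and consider discs centred at $q+1+iy$ with $|y|$ large.

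The disc of radius $q+1-\sigma_1$ contains no zero or pole of $\tau$, and $\Re\log\tau\le C\log|y|$ there. By the Borel–Carathéodory inequality, $|\log\tau|\le C\log|y|$ on the disc of radius $q+1-\sigma_2$. On the disc of radius $1$, $\log\tau$ is bounded. The three circles theorem gives $|\log\tau|=o(\log|y|)$ on the disc of radius $q+1-\sigma$. Since $1/\tau$ is holomorphic in $\Re z>\Theta$ and bounded in $\Re z\ge q$, (5) follows.

For $|\arg w|<\pi/2$, moving the contour to the right gives
$$G(w):=\sum_{k>\sigma}\frac{(-w)^k}{k!\,\tau(k)}=\frac1{2\pi i}\int_{\Re z=\sigma}\frac{\Gamma(-z)}{\tau(z)}\,w^z\,dz .$$
For $0<\omega<\pi/2$, Plancherel's theorem, Stirling's formula and (5) give
$$\int_0^\infty\frac{|G(xe^{-i\omega})|^2}{x^{1+2\sigma}}dx=\frac1{2\pi}\int\frac{|\Gamma(-\sigma-iy)|^2e^{2\omega y}}{|\tau(\sigma+iy)|^2}dy\le C\int(1+|y|)^{-1-2\sigma+2\varepsilon}dy .$$
The bound does not depend on $\omega$, and it is finite for $\varepsilon<\sigma$. By Fatou's lemma it also holds at $\omega=\pi/2$.

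Now $R(x)-G(-ix)$ is a polynomial of degree less than $\sigma$, and $|R|$ is even. Therefore $\int_{-v}^v|R|^2\le Cv^{1+2\sigma}$ for $v\ge1$. A change of variable proves the lemma when $u|x|\ge1$. When $u|x|<1$ the integrand is bounded. $\square$

**Lemma 3.** *Let $\Theta<r$ and $\mathbf E|X|^r<\infty$, and let $f$ have no zeros in $[-T,T]$. Then*
$$\log f(t)=\sum_{k=1}^KB_k\,\mathbf ER(tS_k)+\sum_\lambda c_\lambda\ell_g(\lambda t) \tag{6}$$
*in $L_2[-T,T]$. The expectations are Bochner integrals in this space.*

**Proof.** By Lemma 1(a), $g$ has no zeros in $[-T,T]$, and $\log g=A\log f$ there. The same lemma gives
$$|\ell_g(t)|\le C|1-g(t)|^K\le C|t|^{2q}\qquad(|t|\le c). \tag{7}$$
So the series in (6) converges absolutely, by (2). The expectations exist by Lemmas 1(b) and 2.

Suppose first that $X$ is bounded, and let $F$ be the difference of the two sides of (6). The operator $A$ maps $\mathbf ER(tS_k)$ to $g^k-1$, and maps the last series to $\ell_g$. Hence $AF=0$.

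Both $\log f$ and the expectations are smooth. Thus $F=P+F_1$, where $P$ is a polynomial of degree less than $q$, $P(0)=0$, and $|F_1(t)|\le C|t|^q$. Since $At^k=\tau(k)t^k$ with $\tau(k)\ge1$, and $AF_1=O(|t|^q)$, we get $P=0$. In the norm $\sup_{0<|t|\le T}|F_1(t)|/|t|^q$, the equation $AF_1=0$ gives $N_1\|F_1\|\le\frac12N_1\|F_1\|$. So $F=0$.

In general, apply (6) to $X\mathbf 1\{|X|\le M\}$ and let $M\to\infty$. The truncated linear forms converge almost surely and are bounded by $S$. The characteristic functions and their logarithms converge uniformly on $[-T,T]$, and (7) is uniform in $M$. The expectations converge by dominated convergence, using Lemma 2 with $\Theta<\sigma<r$ and Lemma 1(b). $\square$

**Lemma 4.** *Let $\Theta<r$ and $\varepsilon>0$. Put $v_n=1/n$ if $\Theta<r/2$, and $v_n=n^{-\nu+\varepsilon}$ otherwise. There is $\sigma\in(\Theta,r)$ such that the following holds for large $n$. Suppose that $\mathbf E|X|^r\le L$, $1\le T\le\sqrt n$, and $|g|\ge n^{-1/2}\log n$ on $[-T,T]$. Then $\hat\psi-\log f=\Delta_1+\Delta_2$ on $\Omega$, where*
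$$\mathbf E\int_{-u}^u|\Delta_1|^2dt\le Cu^{1+2\sigma}v_n\quad(u\ge1),\qquad \mathbf E|\Delta_2(t)|^2\mathbf 1_\Omega\le\frac{CW(t)^2}n\quad(|t|\le T),$$
$$W(t)=\max_{|u|\le|t|}\frac{(1+|t|)^q}{(1+|u|)^q\,|g(u)|}.$$

**Proof.** In view of (3) and (6), take
$$\Delta_1(t)=\sum_kB_k\big(U_k(t)-\mathbf ER(tS_k)\big),$$
$$\Delta_2(t)=\sum_{\lambda\ge1/n}c_\lambda(\ell_{g_n}-\ell_g)(\lambda t)-\sum_{\lambda<1/n}c_\lambda\ell_g(\lambda t).$$

Let $\Theta<\sigma<s<r$. The variance of a U-statistic of order $k$ is at most $k/n$ times the second moment of its kernel. Lemmas 2 and 1(b) therefore bound the integrated squared bias and variance of $U_k$ on $[-u,u]$ by
$$Cu^{1+2\sigma}\Big[n^{-2(s-\sigma)/r}+n^{-1+(2\sigma-s)_+/r}\Big].$$
If $\Theta<r/2$, choose $\sigma<r/2$ and $s>\sigma+r/2$. Otherwise choose $\sigma$ close to $\Theta$ and $s$ close to $r$. This proves the first bound.

On $\Omega$ we have $|g_n-g|\le|g|/2$ on $[-T,T]$. By continuity, $\log g_n-\log g$ is then the principal logarithm of $g_n/g$. Integrating along a segment,
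$$|\ell_{g_n}-\ell_g|=\Big|\int_g^{g_n}\frac{(1-v)^K}{v}dv\Big|\le\frac{2|g_n-g|}{|g|}\big(|1-g|+|g_n-g|\big)^K .$$
For $\lambda\ge1/n$ we have $n^{-K/2}\le\lambda^q$. So Lemma 1 gives
$$\Big(\mathbf E|(\ell_{g_n}-\ell_g)(\lambda t)|^2\mathbf 1_\Omega\Big)^{1/2}\le\frac{C\,[\min(1,|\lambda t|)^q+\lambda^q]}{\sqrt n\,|g(\lambda t)|}\le\frac{C\lambda^qW(t)}{\sqrt n}.$$
For $\lambda<1/n$ we have $|\lambda t|\le n^{-1/2}$, and (7) gives $|\ell_g(\lambda t)|\le C\lambda^q|t|^qn^{-1/2}$. Since $W(t)\ge|t|^q$, Minkowski's inequality and (2) finish the proof. $\square$

The next lemma shows how a zero of $\tau$ acts, even where the series diverges.

**Lemma 5.** *Let $\xi$ be one of the following functions on $(0,\infty)$.*

*(i) $\xi=Q(D)\xi_0$, where $\xi_0\in C_c^\infty(1,2)$.*

*(ii) $\xi=Q(D)[t^\rho\chi(t)]/Q(\rho)$. Here $\tau(\rho)=0$, $\Re\rho>\sigma_0$, and $\chi$ is smooth, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. In particular $\xi(t)=t^\rho$ for $t\ge2$.*

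*Then $|D^lA\xi(t)|\le C_{l,s}t^s$ for all $t>0$, $l\ge0$ and $s>\sigma_0$.*

**Proof.** In case (ii), $\Re\rho<q$, and $Q(\rho)\ne0$ because $\rho$ is not a pole. For $\Re z\ge q$ the transform $\widetilde\xi(z)$ equals, respectively,
$$Q(z)\widetilde\xi_0(z)\qquad\text{or}\qquad\frac{Q(z)}{Q(\rho)(z-\rho)}\int_1^2\chi'(t)t^{\rho-z}dt .$$
In both cases $\tau\widetilde\xi$ extends holomorphically to $\Re z>\sigma_0$. By (A2), it decreases faster than any power in closed vertical strips. Mellin inversion for $\xi$ and summation over $j$ give
$$A\xi(t)=\frac1{2\pi i}\int_{\Re z=q}\tau(z)\widetilde\xi(z)t^zdz .$$
Move the contour to $\Re z=s$ and differentiate. $\square$

For the lower bounds we change only the phase of a fixed characteristic function. Both functions $\varphi$ are characteristic functions of normal variance mixtures having all moments. Put $\Phi(t)=\prod_j\varphi(a_jt)$.

In case (O), $\Phi\asymp(1+|t|)^{-N\beta}$, $|\varphi^{(l)}|\le C_l\varphi$ and $|\Phi^{(l)}|\le C_l\Phi$. In case (S),
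$$\log\Phi(t)=-(b\tau(\alpha)+o(1))|t|^\alpha\quad(|t|\to\infty),\qquad \frac{|\varphi^{(l)}|}{\varphi}+\frac{|\Phi^{(l)}|}{\Phi}\le C_l(1+|t|)^l. \tag{8}$$
The first relation follows by dominated convergence from $|\log\varphi(u)+b|u|^\alpha|\le b\min(1,|u|^\alpha)$. The second holds because $|(\log\varphi)'(u)|\le C|u|$ and the higher derivatives of $\log\varphi$ are bounded.

Fix $r'\in(r,r+1)$. Let $w$ be the probability density proportional to $(1+|x|)^{-1-r'}$, with characteristic function $f_w$. Choose $\eta\in(0,1/3]$ with $\eta\int|x|^rw\le1$, and put
$$h=1-\eta+\eta f_w,\qquad f_0=h\varphi,\qquad f_\theta=f_0e^{i\theta}.$$
The phases $\theta$ will be real, odd, continuous, smooth off $0$, and $O(|t|^s)$ at $0$ for some $s>r$. We specify them for $t>0$ only.

We have $\varphi/3\le|f_\theta|\le\varphi$, and the density $p_0$ of $f_0$ satisfies $p_0\ge cw$. The $r$-th moment of $p_0$ is bounded independently of $r'$. So if $f_\theta$ has a probability density $p_\theta\le2p_0$, then this density lies in $\mathcal P$ for $L\ge L_0(r,\varphi)$. With $\varphi=e^{-t^2}$, it lies in $\mathcal C$ for $L\ge L_0(r,T)$.

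If $F$ is the Fourier transform of $k$ and $0<\mu\le r'$, put $\|F\|_\mu=\sup_x(1+|x|)^{1+\mu}|k(x)|$. Then
$$\|FG\|_\mu\le C\|F\|_\mu\|G\|_\mu,\qquad \|F(M\cdot)\|_\mu\le M^\mu\|F\|_\mu\ \ (M\ge1),\qquad \|F\|_\mu\le C\int\big(|F|+|F^{(q)}|\big). \tag{9}$$
These follow, respectively, by splitting the convolution at $|y|=|x|/2$, by scaling, and by integration by parts. In particular $\|hF\|_\mu\le C\|F\|_\mu$.

**Lemma 6.**

*(a) Let $0<\mu\le r'$, $\mu<s\le q$ and $0<\delta\le1$. If an odd real function $\theta$ satisfies $|D^l\theta(t)|\le\delta t^s$ for $t>0$ and $0\le l\le q$, then $\|\varphi(e^{i\theta}-1)\|_\mu\le C\delta$.*

*(b) If $\|\varphi(e^{i\theta}-1)\|_{r'}$ is small enough, then $f_\theta$ is the characteristic function of a density $p_\theta$ with $p_0/2\le p_\theta\le2p_0$.*

*(c) Let $\theta,\theta'$ be as in (b), and let $p^Z_\theta,p^Z_{\theta'}$ be the corresponding densities of $Z$. For $r'/2<\mu\le r'$,*
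$$\int\frac{(p^Z_\theta-p^Z_{\theta'})^2}{p^Z_0}\le C\,\|\Phi\,(e^{iA\theta}-e^{iA\theta'})\|_\mu^2 .$$
*The same holds with $\varphi$ in place of $\Phi$.*

**Proof.** (a) Let $\chi_0$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\theta_1=\theta\chi_0$ and $\theta_2=\theta-\theta_1$. Then
$$\theta_1(t)=\sum_{j\ge0}F_j(2^jt),\qquad F_j(u)=\theta(2^{-j}u)\big(\chi_0(u)-\chi_0(2u)\big).$$
By (9), $\|\theta_1\|_\mu\le C\delta\sum_j2^{-j(s-\mu)}\le C\delta$. The exponential series then gives $\|e^{i\theta_1}-1\|_\mu\le C\delta$.

The derivatives of $e^{i\theta_2}-1$ of orders $0,\dots,q$ are at most $C\delta(1+|t|)^{q^2}$. Hence $\|\varphi(e^{i\theta_2}-1)\|_\mu\le C\delta$ by (9); in case (O) this uses $\beta\ge q^2+2$. Also $\|\varphi\|_\mu<\infty$. Now use
$$\varphi(e^{i\theta}-1)=\varphi(e^{i\theta_2}-1)+\big[\varphi+\varphi(e^{i\theta_2}-1)\big](e^{i\theta_1}-1).$$

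(b) The function $f_\theta-f_0$ is Hermitian and vanishes at $0$. Its inverse transform is therefore real and has integral zero. It is bounded in modulus by $C\|\varphi(e^{i\theta}-1)\|_{r'}\,w\le p_0/2$.

(c) Under $p_\theta$ the characteristic function of $Z$ is $g_0e^{iA\theta}$, where $g_0=h\Phi\prod_{j\ge2}h(a_j\cdot)$. Let $P$ be the law with characteristic function $\prod_{j\ge2}h(a_j\cdot)$. Let $u$ and $k$ be the inverse transforms of $h\Phi$ and $h\Phi(e^{iA\theta}-e^{iA\theta'})$. Then $u\ge cw$, $p^Z_0=u*P$ and $p^Z_\theta-p^Z_{\theta'}=k*P$. By the Cauchy–Schwarz inequality,
$$\int\frac{(k*P)^2}{u*P}\le\int\frac{k^2}{u}\le C\,\|\Phi(e^{iA\theta}-e^{iA\theta'})\|_\mu^2\int(1+|x|)^{-1-2\mu+r'}dx .$$
The last integral is finite. For the version with $\varphi$, use $g_0=h\varphi\prod_{j\ge2}f_0(a_j\cdot)$. $\square$

## 4. Proofs of the main results

**Proof of Theorem 1.**

*Necessity.* Let $\tau(\rho)=0$ with $\Re\rho>r$. Take $r'<\Re\rho$ and $\theta(t)=\delta\,\Re\,t^\rho$. For small $\delta$, Lemma 6(a),(b) shows that $f_\theta\ne f_0$ is a zero-free characteristic function with a finite $r$-th moment. The series $\tau(\rho)$ converges absolutely, since $\Re\rho>\kappa$. Hence $A\theta=0$, and both laws give the same law of $Z$.

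*Sufficiency.* Let $\Theta\le r$, and let $f_1,f_2$ give the same $g$. Then $\Psi=\log f_1-\log f_2$ satisfies $A\Psi=0$.

The moment condition gives $\Psi=P+o(|t|^r)$ at $0$, where $P$ is a polynomial of degree at most $r$ with $P(0)=0$. If $r<1$, then $P=0$. If $r\ge1$, then $\sum a_j^r<\infty$, so $AP=o(|t|^r)$ and again $P=0$. Thus $\Psi=o(|t|^r)$.

Fix $T>0$ and put $F=\Psi\mathbf 1_{(0,T]}$. Then $\widetilde F$ is holomorphic in $\Re z<r$, is bounded on vertical lines there, and satisfies
$$(r-x)\widetilde F(x+iy)\to0\qquad(x\uparrow r). \tag{10}$$

Write $(F\star V)(t)=\int_0^\infty F(u)V(t/u)\,du/u$. Take $\xi$ as in Lemma 5(i), and put
$$G=F\star A\xi=(AF)\star\xi .$$
The interchange is justified because $\sum_j\sup_{|u|\le t}|\Psi(a_ju)|<\infty$, by Lemma 1(a).

The second expression shows that $G=0$ on $(0,T]$. The first, with Lemma 5, gives $|D^lG(t)|\le Ct^s$ for every $s\in(\sigma_0,r)$. Hence $\widetilde G$ is holomorphic in $\Re z>\sigma_0$, and $z^2T^z\widetilde G(z)$ is bounded in every smaller half-plane. Moreover $\widetilde G=\widetilde F\,\tau\,\widetilde\xi$ for $\sigma_0<\Re z<r$.

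Consider the meromorphic function
$$H(z)=z^2T^z\widetilde G(z)/\tau(z).$$
For $\Re z<r$ it equals $z^2T^z\widetilde F\widetilde\xi$, so it has no poles there. It has none on $\Re z=r$ by (10), and none in $\Re z>r$ because $\Theta\le r$.

Let $\sigma_0<s'<s<r$. By (A2), the holomorphic function $H$ is a quotient of two bounded holomorphic functions in $\Re z>s'$. So it belongs to the Nevanlinna class, and $\log^+|H|$ has a harmonic majorant there. Harnack's inequality gives $\log^+|H(z)|\le C(1+|z|^2)$ for $\Re z\ge s$. Also, $H$ is bounded on $\Re z=s$ and in $\Re z\ge q$. By the Phragmén–Lindelöf theorem for a strip, $H$ is bounded in $\Re z\ge s$.

For $t<T$, moving the contour to the right now gives
$$(\Psi\star\xi)(t)=(F\star\xi)(t)=\frac1{2\pi i}\int_{\Re z=s}H(z)\,(t/T)^z\,\frac{dz}{z^2}=0 .$$
Since $T$ and $\xi_0$ are arbitrary, $Q(D)\Psi=0$ on $(0,\infty)$ in the sense of distributions. So $\Psi$ is a linear combination of functions $t^z\log^lt$ with $Q(z)=0$. These $z$ satisfy $\Re z\le\kappa\le r$, and such a combination is $o(t^r)$ at $0$ only if it vanishes. Hence $f_1=f_2$. $\square$

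**Proof of Theorem 2.**

*Upper bounds.* For $\Theta=r$ there is nothing to prove, so let $\Theta<r$. On $[-T,T]$ the bound $|f|\ge1/L$ gives $\log|f|\ge-C|1-f|$. By Lemma 1(a), $|g|\ge c$ there, uniformly over $\mathcal C$. So Lemma 4 applies, and $W$ is bounded.

Projection onto the half-plane $\Re z\le\log f^*$ is a contraction, and $e^z$ has Lipschitz constant $f^*$ on that half-plane. Therefore
$$|\hat f-f|\le f^*\min\{2,\,|\hat\psi-\log f|\}. \tag{11}$$
With $f^*=1$, Lemmas 4 and 1(c) give $\mathcal R_n\le C(v_n+1/n)$.

*Lower bounds.* Take $\varphi=e^{-t^2}$. Part 3 follows from the pair constructed in the proof of Theorem 1. For the other parts we use the two-point bound (Tsybakov (2009), Theorem 2.2): if $\chi^2(p_\theta^Z,p_0^Z)\le C/n$, then the minimax risk is at least a constant times the squared distance between the two targets.

First let $\theta(t)=\delta n^{-1/2}t^q$ with $\delta$ small, so that $A\theta=\tau(q)\theta$. Lemma 6 gives $\chi^2\le C/n$, and hence $\mathcal R_n\ge c/n$. This settles the case $\Theta\le r/2$.

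Now let $r/2<\Theta\le r$. Choose a zero $\rho$ with $\sigma=\Re\rho>r/2$, and numbers $r<r'<s<r+1$. With $\xi$ from Lemma 5(ii), put
$$M=n^{1/s},\qquad\theta(t)=\delta M^{\sigma-s}\,\Re\big[M^{-\rho}\xi(Mt)\big].$$
Since $\sigma<s$,
$$|D^l\theta(t)|\le C\delta M^{\sigma-s}t^\sigma\mathbf 1\{t\ge1/M\}\le C\delta t^s .$$
By Lemma 6(a),(b), $p_\theta$ belongs to the class for a small $\delta$ that does not depend on $n$.

Since $s/2>\sigma_0$, Lemma 5 gives
$$|D^lA\theta(t)|\le C\delta M^{-s}(Mt)^{s/2}=C\delta n^{-1/2}t^{s/2}.$$
Apply Lemma 6(a) to $A\theta$, with $\mu$ slightly larger than $r'/2$, and then Lemma 6(c). This gives $\chi^2(p_\theta^Z,p_0^Z)\le C/n$.

On the other hand, $\theta(t)=\delta n^{-(1-\sigma/s)}\Re\,t^\rho$ for $t\ge2/M$. Hence
$$\mathcal R_n\ge c\int_{-1}^1|f_\theta-f_0|^2dt\ge c\,n^{-2(1-\sigma/s)} .$$
We may take $\sigma$ arbitrarily close to $\Theta$ and $s$ arbitrarily close to $r$, which proves part 2. $\square$

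**Proof of Theorem 3.**

*Upper bounds.* Again we may assume $\Theta<r$. Take $f^*=L\varphi$ and a small $\varepsilon>0$. Whenever Lemma 4 applies, (11) and Plancherel's theorem give
$$\mathbf E\int(\hat p-p)^2\le C\Big[v_n+\frac1n\int_{-T}^T\varphi^2W^2dt+\int_{|t|>T}\varphi^2dt\Big]. \tag{12}$$
Here the bound for $\Delta_1$ has been summed over dyadic intervals, using $\sum_j\varphi(2^j)^22^{j(1+2\sigma)}<\infty$. The contribution of $\Omega^c$ is $O(1/n)$.

In case (O), $|g|\ge c(1+|t|)^{-N\beta}$. Since $N\beta\ge q$, this gives $W\le C(1+|t|)^{N\beta}$. Take $T=n^{(1-\varepsilon)/(2N\beta)}$. Then Lemma 4 applies, and the last two terms of (12) are $O(T^{1-2\beta})$.

In case (S) we have $\log|f/\varphi|\ge-C|1-f|$. Indeed, use $\varphi\le1$ where $|1-f|\le1/2$, and $|f/\varphi|\ge1/L$ elsewhere. By Lemma 1(a),
$$|g(t)|\ge\Phi(t)e^{-C|t|^\kappa}.$$
Define $T$ by $2b\tau(\alpha)T^\alpha=(1-\varepsilon)\log n$. By (8) and $\kappa<\alpha$, Lemma 4 applies. The ratio $\varphi/\Phi$ is non-decreasing in $|t|$, so $\varphi W\le n^{o(1)}\varphi(T)/\Phi(T)$ on $[-T,T]$. The last two terms of (12) are thus at most
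$$n^{o(1)}\varphi(T)^2=n^{-(1-\varepsilon)/\tau(\alpha)+o(1)} .$$
Since $\varepsilon$ is arbitrary, both upper bounds follow.

*Lower bounds.* The constructions in the proof of Theorem 2 work for the present $\varphi$. By Plancherel's theorem they give the lower bound $n^{-\nu+o(1)}$. For the other exponent, fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$.

In case (S), let $\theta(t)=\chi(t-T)$, where $2b\tau(\alpha)T^\alpha=(1+\varepsilon)\log n$. By (9), $\|\varphi(e^{i\theta}-1)\|_{r'}\to0$, so $p_\theta\in\mathcal P$ for large $n$. The function $A\theta$ vanishes on $[-T,T]$. Its derivatives of positive order are bounded uniformly in $T$, because $\sum a_j<\infty$. By Lemma 6(c), (8) and (9),
$$\chi^2(p^Z_\theta,p^Z_0)\le C\Big(\int_T^\infty t^q\Phi(t)\,dt\Big)^2=n^{-1-\varepsilon+o(1)}.$$
The squared distance between $p_\theta$ and $p_0$ is at least $c\varphi(T+1)^2=n^{-(1+\varepsilon)/\tau(\alpha)+o(1)}$. The two-point bound gives the claim.

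In case (O), let $T=\lceil n^{1/(2N\beta)}\rceil$ and
$$\theta_\omega(t)=\sum_{k=0}^{T-1}\omega_k\chi(t-T-k),\qquad\omega\in\{0,1\}^T .$$
By (9), $\|\varphi(e^{i\theta_\omega}-1)\|_{r'}\le CT^{1-\beta}\to0$. So for large $n$ all $p_{\theta_\omega}$ lie in $\mathcal P$, and $p^Z_{\theta_\omega}\ge2^{-N}p^Z_0$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. Then $\Phi(e^{iA\theta_\omega}-e^{iA\theta_{\omega'}})$ is supported on a set of bounded measure in $|t|\ge T$. Its derivatives of orders $0,\dots,q$ are $O(T^{-N\beta})$. By Lemma 6(c), the $\chi^2$ divergence between the two laws of $Z$ is at most $CT^{-2N\beta}\le C/n$.

On the interval $[T+k,T+k+1]$, the function $f_{\theta_\omega}$ depends only on $\omega_k$, and its two versions are at squared distance at least $cT^{-2\beta}$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the risk below by a constant times the sum of these $T$ squared distances. This sum is at least $cT^{1-2\beta}\asymp n^{-(2\beta-1)/(2N\beta)}$. $\square$

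**Proof of Corollary 1.** Let $x>0$ solve $\sum_{j\ge2}a_j^x=1$. By the triangle inequality, $\tau$ has no zeros with $\Re z>x$. Under either hypothesis there are real $y_k$ with $a_j^{iy_k}\to-1$ for all $j\ge2$; in the first case this is Kronecker's theorem. Then $\tau(z+iy_k)\to1-\sum_{j\ge2}a_j^z$ locally uniformly. By Hurwitz's theorem, $\tau$ has zeros with real parts tending to $x$.

In part 2, $\tau(z)=\sum_{j\le N}j^{-mz}$. Platt and Trudgian (2016, Theorem 1.1) prove that, for finite $N$, the sum $\sum_{j\le N}j^{-s}$ is free of zeros in $\Re s>1$ exactly when $N\le18$ or $N\in\{20,21,28\}$. For $N=\infty$ there are no such zeros, by the Euler product, and (A1) and (A2) hold as in the next proof. Apply Theorem 1. $\square$

**Proof of Corollary 2.** Counting lattice points gives (A1) with $\kappa=d/m$. If $\mathbf E|X|^{d/m}<\infty$, the series converges by Lemma 1(b). Otherwise $\sum_x\Pr(|X|>|x|^m)=\infty$, and it diverges by the Borel–Cantelli lemma.

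The function $\tau(z)$ equals $\zeta_\Lambda(mz/d)$ times $2$, $4$ or $6$. It has a single pole and polynomial growth in right half-planes, so (A2) holds with $\sigma_0=0$ and $Q(z)=z-d/m$. Hence $\Theta=\vartheta d/m\le d/m$. The Riemann hypothesis for $\zeta_\Lambda$ says that $\vartheta=1/2$. All the assertions about $\Lambda$ now follow from Theorems 1 and 2.

For the rectangular lattice, $\tau(z)$ is the Epstein zeta function of $x^2+5y^2$ at $s=mz/2$, and (A1) and (A2) hold in the same way. The discriminant $-20$ is fundamental and has class number $2$. By Davenport and Heilbronn (1936), this Epstein function has zeros in $\Re s>1$. Thus $\Theta>2/m$, and Theorem 1 applies. $\square$

## References

Belomestny, D. (2003a). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

Belomestny, D. (2003b). Constraints on distributions imposed by properties of linear forms. *ESAIM Probab. Stat.* 7, 313–328.

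Belomestny, D., Panov, V. and Woerner, J. (2019). Low-frequency estimation of continuous-time moving average Lévy processes. *Bernoulli* 25, 902–931.

Davenport, H. and Heilbronn, H. (1936). On the zeros of certain Dirichlet series. *J. London Math. Soc.* 11, 181–185.

Duval, C. and Kappus, J. (2017). Nonparametric adaptive estimation for grouped data. *J. Statist. Plann. Inference* 182, 12–28.

Glück, J., Roth, S. and Spodarev, E. (2018). A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages. arXiv:1807.02003.

Hardy, G. H. and Littlewood, J. E. (1916). Contributions to the theory of the Riemann zeta-function and the theory of the distribution of primes. *Acta Math.* 41, 119–196.

Linnik, Yu. V. (1953). Linear forms and statistical criteria I, II. *Ukrain. Mat. Zh.* 5, 207–243, 247–290.

Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.* 77, 1091–1097.

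OpenAI (2026). The quasi-Riemann hypothesis: a zero-free half-plane $\Re s>7/8$. Preprint, github.com/openai/math.

Platt, D. J. and Trudgian, T. S. (2016). Zeroes of partial sums of the zeta-function. *LMS J. Comput. Math.* 19, 37–41.

Prokhorov, A. V. and Ushakov, N. G. (2002). On the problem of reconstructing a summands distribution by the distribution of their sum. *Theory Probab. Appl.* 46, 420–430.

Riesz, M. (1916). Sur l'hypothèse de Riemann. *Acta Math.* 40, 185–190.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
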